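\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,enumerate}
\newtheorem{definition}{Definition}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{splitproof}{Disjunction Sequence}[section]
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\conv}{\textup{conv}}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1:} }{\hfill$\square$\medbreak}

\begin{document}
\title{Split Memory of Mixed Integer Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dey and Louveaux derived the triangle and quadrilateral inequalities of finite split rank by sequences of split cuts in which almost all earlier cuts are discarded. We determine how many cuts must be kept at one time for a general mixed integer set with $n$ integer variables. For pure integer sets, one cut is enough: every valid inequality follows from a chain of Chv\'atal--Gomory cuts, each obtained from the original constraints and its predecessor alone. For mixed integer sets, two cuts are enough to obtain any valid inequality up to an error $\epsilon$ in $O(\log(1/\epsilon))$ steps, and one cut is not enough even for a two-row triangle inequality. Every inequality of finite split rank can be obtained exactly while keeping $n+2$ cuts, whatever its rank and the number of continuous variables. For mixed binary sets, $n$ cuts are sufficient and can be necessary.
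\end{abstract}

\section{Introduction}
Let $P\subseteq\R^n\times\R^d$ be a rational polyhedron, where $n\geq1$ and $d\geq 0$, and consider the mixed integer set
\begin{equation}\label{set}
X:=\{(x,y)\in P\mid x\in\Z^n\}.
\end{equation}
Cook et al.~\cite{cks} showed that some valid inequalities for $X$ cannot be obtained by iterating split cuts. For the two-row relaxation of a simplex tableau, Dey and Louveaux~\cite{dl} proved that this happens for only one class of facets. Basu et al.~\cite{bcm} and Del Pia~\cite{delpia} then characterized finite split rank for intersection cuts and for general sets (\ref{set}), respectively.

Split rank describes a process in which every cut remains available forever. A cutting plane method, however, has to delete cuts to keep its linear program small, and a deleted cut can no longer be used to justify later ones. A cut of high rank rests on several cuts of lower rank, each of which rests on several others. Evaluating this recursion directly requires storage that grows with the rank, and the rank is unbounded already for pure integer sets in $\R^3$~\cite{reverse}.

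The constructions in~\cite{dl} suggest that much less is needed. For triangles of type $T^2$, two disjunctions are applied alternately for many steps, and a single inequality is carried from each step to the next. For triangles of type $T^3$ and for quadrilaterals, two inequalities are used together, although it is not shown that the second one is necessary. We therefore ask: how many cuts have to be stored at one time for split cuts to keep their full strength? \emph{We prove that the answer is one for pure integer sets, two for approximating the valid inequalities of mixed integer sets to arbitrary precision, and between $n$ and $n+2$ for deriving all inequalities of finite split rank exactly.}

Section \ref{prelim} gives the definitions and discusses earlier work. Section \ref{main} states the results and outlines their proofs. Section \ref{standard} reduces the problem to a standard form. Sections \ref{one} and \ref{two} treat derivations with one and two stored cuts, and Section \ref{exact} treats exact derivations.

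\section{Preliminaries}\label{prelim}
All inequalities have rational coefficients. An affine function of $x\in\R^n$ is called \emph{integral} if its coefficients, including the constant term, are integers.

\subsection{Split Rank}
An integral function $\varphi$ defines the \emph{split disjunction} $(\varphi(x)\leq0)\vee(\varphi(x)\geq1)$. A \emph{split cut} for a convex set $Q$ is an inequality that holds at all points of $Q$ satisfying a given split disjunction. We allow $\varphi$ to be constant, so every valid inequality for $Q$ is a split cut. If $\varphi<1$ on $Q$, then the split cut $\varphi\leq0$ is a \emph{Chv\'atal--Gomory cut}. Let $P^0:=P$, and let $P^{k+1}$ be the set of points of $P^k$ that satisfy all split cuts for $P^k$. The \emph{split rank} of an inequality is the least $k$ for which it is valid for $P^k$.

When $d=0$, every valid inequality follows from finitely many Chv\'atal--Gomory cuts (Chv\'atal~\cite{chvatal}, Schrijver~\cite{schrijver}). In general the sets $P^k$ converge to $\conv(X)$ (Owen and Mehrotra~\cite{om}, Del Pia and Weismantel~\cite{dpw}). Recently Bhardwaj and Narayanan showed that, for $d=0$, the split rank is polynomial in the input length~\cite{bn2}, and that polynomially many split cuts suffice in fixed dimension~\cite{bn1}. These results allow all cuts to be retained.

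\subsection{Split Memory}
For a set $\C$ of inequalities, $P\cap\C$ denotes the set of points of $P$ that satisfy them.

\begin{definition}[Derivation]
A derivation for $P$ is a sequence of inequalities $H_1,\dots,H_N$ together with sets $\C_0=\emptyset,\C_1,\dots,\C_N$ of stored cuts such that, for every $j\geq 1$,
\[
H_j\text{ is a split cut for }P\cap\C_{j-1}\qquad\text{and}\qquad H_j\in\C_j\subseteq\C_{j-1}\cup\{H_j\}.
\]
It is a derivation of $H_N$. Its length is $N$ and its memory is $\max_j|\C_j|$.
\end{definition}

\begin{definition}[Split memory]
The split memory of an inequality is the least memory of a derivation of it, and is $+\infty$ if there is no derivation.
\end{definition}

Thus memory $m$ means that the linear program never has more than $m$ rows besides the original ones. By induction, $H_j$ is valid for $P^j$. Hence the length of a derivation is at least the split rank of the derived inequality.

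Space has been studied for proofs of infeasibility of pure integer sets. Cook~\cite{cook} showed that such proofs can be carried out in polynomial workspace. The result closest to ours is due to Galesi et al.~\cite{gpt}, who showed that every infeasible system in binary variables has a cutting planes refutation with at most five inequalities on the blackboard. We are not aware of earlier bounds of this kind for inequalities involving continuous variables.

\subsection{Height Functions}\label{height}
As in~\cite{bcm,lr}, we record only the largest violation of the goal inequality above each point $x$.

\begin{definition}[Height function]
A height function is a function $h:\R^n\to\R\cup\{-\infty\}$ that is bounded above and has the form
\[
h(x)=\min_{i\in I}a_i(x)\quad(x\in D),\qquad h(x)=-\infty\quad(x\notin D),
\]
where $D$ is a nonempty rational polyhedron and $(a_i)_{i\in I}$ is a finite nonempty family of rational affine functions. We set
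\[
Q(h):=\{(x,t)\in\R^n\times\R\mid t\leq h(x)\},\qquad Z(h):=\{z\in\Z^n\mid h(z)=0\}.
\]
\end{definition}

In $Q(h)$, the variable $t$ is continuous. Suppose that $X\neq\emptyset$ and that $t(x,y)\leq0$ is valid for $X$, where $t(x,y)$ is a rational affine function. The \emph{height function of this inequality} is
\[
h(x):=\sup\{t(x,y)\mid (x,y)\in P\}.
\]
It satisfies $h\leq0$ on $\Z^n$, and its hypograph is a rational polyhedron. It is bounded above. Otherwise the hypograph would have an integral recession direction with positive last coordinate, and following it from a point with $x\in\Z^n$ would contradict validity. So $h$ is indeed a height function, and the supremum is attained whenever it is finite.

\section{Main Result}\label{main}
\begin{theorem}\label{upper}
Let $t(x,y)\leq0$ be a valid inequality for the set $X$ in (\ref{set}).
\begin{enumerate}[(i)]
\item If $t$ is an integral function of $x$ alone, then $t\leq0$ has a derivation of memory one that consists of Chv\'atal--Gomory cuts. In particular, if $d=0$, then every valid inequality has split memory one.
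\item There is a constant $C$, depending on $P$ and $t$, such that for every rational $0<\epsilon\leq\frac12$ the inequality $t\leq\epsilon$ has a derivation of memory at most two and length at most $C\log(1/\epsilon)$.
\item The split rank of $t\leq0$ is finite if and only if its split memory is at most $n+2$. If $P\subseteq[0,1]^n\times\R^d$, then the split memory is at most $n$.
\end{enumerate}
\end{theorem}

These bounds are best possible, except perhaps for the additive constant in (iii).

\begin{theorem}\label{lower}
\begin{enumerate}[(i)]
\item There is a two-row set with a facet-defining triangle inequality $t\leq0$ of type $T^3$ such that, for all sufficiently small $\epsilon\geq0$, the inequality $t\leq\epsilon$ has no derivation of memory one.
\item If a valid inequality $t\leq0$ has infinite split rank, then every derivation of $t\leq\epsilon$, of any memory, has length $\Omega(\log(1/\epsilon))$ as $\epsilon\to0$.
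\item For every $n$ there is a polytope $P\subseteq[0,1]^n\times\R$ with a valid inequality for $X$ of split memory exactly $n$.
\end{enumerate}
\end{theorem}

For an inequality of infinite split rank, two stored cuts therefore converge as fast as the full split closures, up to a constant factor in the number of steps. We do not claim that this constant, or the lengths in Theorem \ref{upper}(i) and (iii), are polynomial in the input length. Nor do we require each cut to separate an optimal solution of the current linear program.

The proofs have the following steps.
\begin{enumerate}
\item \emph{Restricting to standard height functions (Section \ref{standard})}: For the upper bounds we may assume that there is one continuous variable and that the region to be cut off is bounded.
\item \emph{One cut (Section \ref{one})}: Consider a generic hyperplane containing no integer point of the relaxation. We show by Diophantine approximation that any two rational hyperplanes near it can be turned into each other by Chv\'atal--Gomory steps. By connectedness, a single cut can then be moved from outside the relaxation to the goal inequality.
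\item \emph{Two cuts (Section \ref{two})}: One stored cut is held fixed while the other runs through a lifted one-cut chain, which ends in an improvement of the first. This process can be made self-similar, which gives geometric convergence. The lower bound comes from showing that, near a certain $T^3$ inequality, a step of memory one cannot increase the volume that is cut off.
\item \emph{Exact derivations (Section \ref{exact})}: If the split rank is finite, then either two cuts suffice, or the tight integer points lie on the two hyperplanes of a split. In the second case we use induction on their dimension, at the cost of one stored cut per dimension. For the lower bound, we show that certain derivations behave like resolution proofs.
\end{enumerate}

\section{Standardization}\label{standard}
\begin{observation}[Substitution]\label{subst}
Let $\Phi:\R^n\times\R^d\to\R^{n'}\times\R^{d'}$ be a rational affine map whose first $n'$ components are integral functions of $x$, and let $\Phi(P)\subseteq P'$. Composing with $\Phi$ turns a derivation for $P'$ into a derivation for $P$, without increasing its length or memory. Chv\'atal--Gomory cuts remain Chv\'atal--Gomory cuts.
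\end{observation}

In particular, using the map $(x,y)\mapsto(x,t(x,y))$, it is enough to construct derivations for $Q(h)$.

\begin{definition}[Standard height function]
A height function $h$ is standard if $h\leq0$ on $\Z^n$ and there are constants $A$ and $B>0$ with $h(x)\leq A-B\|x\|$ for all $x$.
\end{definition}

If $h$ is standard, then $\{x\mid h(x)\geq0\}$ is compact and $Z(h)$ is finite. Taking a convex combination of $t\leq A-B\|x\|$ and a negative upper bound on $t$ gives the following.

\begin{observation}[Slack]\label{slack}
Let $h$ be standard and let $E\subseteq Q(h)$ satisfy $\sup\{t\mid(x,t)\in E\}<0$. Then there is $\eta>0$ such that $t\leq-\eta(1+\|x\|)$ on $E$.
\end{observation}

The next lemma is the usual projection along recession directions; see for example~\cite{bn1}.

\begin{lemma}[Projection]\label{proj}
Let $h$ be a height function with $h\leq0$ on $\Z^n$. After a unimodular change of variables, we can write $x=(x',x'')\in\R^{n'}\times\R^{n-n'}$ so that the following hold.
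\begin{enumerate}[(i)]
\item The function $h'(x'):=\max_{x''}h(x',x'')$ is a standard height function.
\item There is an integral vector $r=(0,r'')$ such that, for every $x$, we have $h(x+kr)=h'(x')$ for all sufficiently large $k$.
\item If $h$ coincides on $D$ with one affine function $g$, then $g$ does not depend on $x''$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R$ be the rational polyhedral cone of all $\rho$ such that $(\rho,0)$ is a recession direction of $Q(h)$. Then $h(x+\rho)\geq h(x)$ for $\rho\in R$. Choose coordinates in which the linear span of $R$ is $\{0\}\times\R^{n-n'}$, and let $r$ be an integral vector in the relative interior of $R$. The set $Q(h')$ is a projection of $Q(h)$, so $h'$ is a height function.

Statement (ii) is clear if $h'(x')=-\infty$. Otherwise let $\bar x=(x',\bar x'')$ attain the maximum. For large $k$ we have $x+kr-\bar x\in R$, and hence $h(x+kr)\geq h(\bar x)$. This proves (ii), which implies that $h'\leq0$ on $\Z^{n'}$.

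Every recession direction $(\rho',\tau)$ of $Q(h')$ is the projection of a recession direction $(\rho,\tau)$ of $Q(h)$. Here $\tau\leq0$, and $\tau=0$ implies $\rho\in R$ and $\rho'=0$. Thus $Q(h')$ is the sum of a polytope and a cone generated by finitely many vectors with negative last coordinate. This proves (i). In (iii), $g$ is nondecreasing along $R$ and bounded above on $D$, so it is constant along $R$.
\end{proof}

By Observation \ref{subst}, derivations for $Q(h')$ give derivations for $Q(h)$. If $n'=0$, then $h\leq0$ everywhere and the goal inequality is valid for the relaxation. We disregard this case from now on.

\section{Derivations with One Cut}\label{one}
In this section we prove Theorem \ref{upper}(i). Let $K\subseteq\R^n$ be a compact convex set, not necessarily a polytope. For integral functions $u$ and $u'$, write
\[
u\to u'\qquad\text{if}\qquad u'<1\ \text{ on }\ \{x\in K\mid u(x)\leq0\}.
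\]
A \emph{chain} for $K$ is a sequence $u_0\to u_1\to\dots\to u_N$. If $u_0=0$, then the inequalities $u_j\leq0$ form a derivation of memory one by Chv\'atal--Gomory cuts. Note that $u\to u'$ whenever $u'$ is a positive multiple of $u$. Let $\A$ be the $(n+1)$-dimensional space of real affine functions on $\R^n$.

\begin{proposition}\label{chain}
Let $g$ be an integral function with $g\leq0$ on $K\cap\Z^n$. Then there is a chain $0=u_0\to\dots\to u_N=g$ with $N\geq 1$. Moreover, for any open neighborhood $O\subseteq\A$ of $g-\frac12$, the functions $u_1,\dots,u_{N-1}$ can be chosen to be positive multiples of elements of
\[
U:=\{\ell-s\mid\ell\in O,\ s\in\R_+\}.
\]
\end{proposition}

If $K=\emptyset$, then $0\to g$. So we assume $K\neq\emptyset$, and set $\|w\|_K:=\max_{x\in K}|w(x)|$ for $w\in\A$.

\subsection{Moving a Cut Locally}
\begin{definition}[Movable function]
Let $\ell\in\A$. An integral function $v$ is short for $\ell$ if $\|v-\theta\ell\|_K<1$ for some $\theta\in\R$. We call $\ell$ movable if the functions that are short for $\ell$ span $\A$.
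\end{definition}

\begin{lemma}[Local moves]\label{local}
Let $\ell$ be movable and let $U\subseteq\A$ be an open set containing $\ell$. There is an open convex set $V$, with $\ell\in V\subseteq U$, that has the following property. For all rational $f,f'\in V$ there is a chain from a positive multiple of $f$ to a positive multiple of $f'$, all of whose members are positive multiples of elements of $V$.
\end{lemma}
\begin{proof}
Choose a basis $v_0,\dots,v_n$ of $\A$ consisting of integral functions with $\|v_i-\theta_i\ell\|_K<1$. Let $V\subseteq U$ be an open convex neighborhood of $\ell$ such that $\|v_i-\theta_i\ell'\|_K<1$ for all $\ell'\in V$ and all $i$.

Let $u$ be integral with $u/L\in V$, where $L>\max_i|\theta_i|$. Then
\begin{equation}\label{move}
u\pm v_i=\Big(1\pm\frac{\theta_i}{L}\Big)u\ \pm\ \Big(v_i-\theta_i\frac uL\Big).
\end{equation}
At a point of $K$ with $u\leq0$, the first term is nonpositive and the second is less than $1$. Hence $u\to u+v_i$ and $u\to u-v_i$.

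Choose a positive integer $M$ such that $Mf$ is integral and $M(f'-f)=\sum_im_iv_i$ with $m_i\in\Z$. Fix a block of $\sum_i|m_i|$ steps $\pm v_i$ whose sum is $M(f'-f)$. Starting at $kMf$ and repeating the block $k$ times leads to $kMf'$. For every function $u$ met on the way, $u/(kM)$ is within distance $O(1/k)$ of the segment $[f,f']\subseteq V$. So for large $k$, every step is justified by (\ref{move}) with $L=kM$.
\end{proof}

We use two classical facts~\cite{cassels}. By Dirichlet's theorem, every real vector has positive integer multiples arbitrarily close to integer vectors. By Kronecker's theorem, $\Z^n+\R\omega$ is dense in $\R^n$ if the components of $\omega$ are linearly independent over $\Q$. These theorems were applied to Chv\'atal--Gomory cuts in~\cite{ddv,bp} to prove polyhedrality of closures.

\begin{lemma}[Generic functions are movable]\label{generic}
Let $\ell(x)=\omega^Tx-s$, where $\omega_1,\dots,\omega_n$ are linearly independent over $\Q$. If $\ell$ has no zero in $K\cap\Z^n$, then $\ell$ is movable.
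\end{lemma}
\begin{proof}
Let $W$ be the span of the functions that are short for $\ell$. By Dirichlet's theorem there are integral $v_k$ and positive integers $\theta_k$ with $v_k-\theta_k\ell\to0$. The $v_k$ are eventually short and $v_k/\theta_k\to\ell$. Hence $\ell\in W$.

Assume that $W\neq\A$. Since $W$ is spanned by integral functions, there is a vector $(z,q)\in\Z^n\times\Z_+$ with relatively prime entries such that $\pi^Tz+\pi_0q=0$ for every function $\pi^Tx+\pi_0$ in $W$. In particular $\omega^Tz=sq$, so $q\geq1$ by the assumption on $\omega$. Thus all functions in $W$ vanish at $\rho:=z/q$, and $\ell(x)=\omega^T(x-\rho)$.

\smallskip\noindent Claim: There is $w\in\A$ with $w(\rho)=1/q$ and $\|w\|_K<1$. If $q\geq2$, take the constant $1/q$. If $q=1$, then $\rho$ is an integer zero of $\ell$, so $\rho\notin K$. Take an affine function $w'$ that vanishes at $\rho$ and is negative on $K$, and let $w:=1+\delta w'$ for a small $\delta>0$.

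\smallskip
As the entries of $(z,q)$ are relatively prime, some integral function $v^0$ has $v^0(\rho)=1/q$. Write $w(x)-v^0(x)=b^T(x-\rho)$. For $\pi\in\Z^n$, the function $v(x):=v^0(x)+\pi^T(qx-z)$ is integral, and
\[
v(x)-\theta\ell(x)=w(x)+(q\pi-\theta\omega-b)^T(x-\rho).
\]
By Kronecker's theorem, $\pi$ and $\theta$ can be chosen so that $q\pi-\theta\omega-b$ is arbitrarily small. Then $v$ is short for $\ell$, so $v\in W$. But $v(\rho)=1/q\neq0$, a contradiction.
\end{proof}

\subsection{Moving a Cut to the Goal Inequality}
\begin{proof}[Proof of Proposition \ref{chain}]
Shrink $O$ so that $\|\ell-g+\frac12\|_K<\frac12$ for all $\ell\in O$. Then
\begin{equation}\label{sandwich}
\ell<g<\ell+1\quad\text{on }K\qquad(\ell\in O).
\end{equation}
Choose $\ell\in O$ whose linear coefficients are linearly independent over $\Q$, and choose $s^*\geq0$ with $\ell-s^*<0$ on $K$. By (\ref{sandwich}), each function $\ell-s$ with $0\leq s\leq s^*$ is negative on $K\cap\Z^n$. So it is movable by Lemma \ref{generic}, and it has a neighborhood in the open set $U$ as in Lemma \ref{local}.

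Since a segment is connected, we can select neighborhoods $V_1,\dots,V_p$ among these with $\ell-s^*\in V_1$, $\ell\in V_p$ and $V_i\cap V_{i+1}\neq\emptyset$. Choose rational functions $f_0\in V_1$ with $f_0<0$ on $K$, then $f_i\in V_i\cap V_{i+1}$ for $0<i<p$, and $f_p\in V_p\cap O$. Lemma \ref{local} gives chains from a multiple of $f_{i-1}$ to a multiple of $f_i$, and we join them by rescaling steps. Let $u$ and $u'$ be the first and last members of the resulting chain. Then $0\to u$ because $u<0$ on $K$, and $u'\to g$ by (\ref{sandwich}) applied to $f_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}(i)]
We may assume $P\neq\emptyset$. Let $D$ be its projection onto the $x$ variables. If $X\neq\emptyset$, let $g:=t$. If $X=\emptyset$, let $g:=1$; every inequality follows from $1\leq0$ in one more step. In both cases the function equal to $g$ on $D$ and to $-\infty$ elsewhere is a height function that is nonpositive on $\Z^n$. By Lemma \ref{proj} and Observation \ref{subst}, we may assume that it is standard, and it suffices to derive $g\leq0$ for $D$.

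The set $K:=\{x\in D\mid g(x)\geq-1\}$ is compact. By Observation \ref{slack}, $g(x)\leq-\eta(1+\|x\|)$ on $D\setminus K$. So there is an open neighborhood $O$ of $g-\frac12$ whose elements are all negative on $D\setminus K$. Apply Proposition \ref{chain} with this $O$. The functions $u_1,\dots,u_N$ are negative on $D\setminus K$. Therefore $u_j<1$ on all of $\{x\in D\mid u_{j-1}(x)\leq0\}$, as required.

Finally, if $d=0$, then every valid inequality is implied by a valid inequality with integer coefficients, and follows from it in one step.
\end{proof}

In the accounting of Galesi et al.~\cite{gpt}, the original inequalities and the conclusion of an inference also occupy the blackboard. A step of a chain can be performed by adding multiples of the original inequalities to a running sum, one at a time, and then rounding. So Theorem \ref{upper}(i) lowers their bound from five to three, and extends it to unbounded integer variables.

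The proof above also shows that every inequality has split memory one if $X=\emptyset$. From now on we assume $X\neq\emptyset$.

\section{Derivations with Two Cuts}\label{two}
In this section we prove Theorem \ref{upper}(ii) and Theorem \ref{lower}(i). In Sections \ref{turning} and \ref{rate}, $h$ is a standard height function and all derivations are for $Q(h)$.

\subsection{Turning an Inequality}\label{turning}
The following result is also the base case of the induction in Section \ref{exact}.

\begin{proposition}\label{base}
\begin{enumerate}[(i)]
\item For every rational $\tau>0$, the inequality $t\leq\tau$ has split memory at most two.
\item If there is a rational affine function $a$ with
\begin{equation}\label{major}
a\geq h\ \text{ on }\R^n\qquad\text{and}\qquad a\leq0\ \text{ on }Z(h),
\end{equation}
then $t\leq0$ has split memory at most two.
\end{enumerate}
\end{proposition}

We first lift a chain from the section $t=0$. This is a version of the classical rotation of cuts from a face~\cite{schrijver,cks}. What matters here is that each lifted cut depends only on its predecessor and on the inequality defining the face.

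\begin{lemma}[Lifting]\label{lift}
Let $a$ satisfy (\ref{major}). There are integral functions $u_1,\dots,u_N$ and rational affine functions $b_0=0,b_1,\dots,b_N=-\gamma a$, with $\gamma>0$ rational, such that for $j=1,\dots,N$,
\[
b_j\geq0\ \text{ where }u_j\leq0,\qquad b_j\geq\min\{h,0,b_{j-1}\}\ \text{ where }u_j\geq1.
\]
\end{lemma}
\begin{proof}
Let $K:=\{x\mid h(x)\geq0\}$, so that $K\cap\Z^n=Z(h)$. By Proposition \ref{chain} there is a chain $0=u_0\to\dots\to u_N$ for $K$ in which $u_N$ is a positive integer multiple of $a$. We set $b_j:=-\gamma_ju_j$, with rational $\gamma_j>0$ chosen inductively. The first condition then holds automatically. For the second, consider the polyhedron
\[
E:=\{(x,t)\in Q(h)\mid t\leq0,\ t\leq b_{j-1}(x),\ u_j(x)\geq1\}.
\]
If $(x,0)\in E$, then $x\in K$, $u_{j-1}(x)\leq0$ and $u_j(x)\geq1$, which contradicts $u_{j-1}\to u_j$. So $E$ is empty or the maximum of $t$ over $E$ is negative. By Observation \ref{slack}, $t\leq-\gamma_ju_j(x)$ holds on $E$ if $\gamma_j$ is small enough.
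\end{proof}

Lemma \ref{lift} appears to presuppose the goal inequality $t\leq0$. We remove this circularity by averaging with $a$. For $0\leq\sigma<1$, let $b_j^\sigma:=\sigma a+(1-\sigma)b_j$. Since $\sigma a+(1-\sigma)h\geq h$, we have
\begin{equation}\label{step}
b_j^\sigma\geq\sigma a\ \text{ where }u_j\leq0,\qquad b_j^\sigma\geq\min\{h,\sigma a,b_{j-1}^\sigma\}\ \text{ where }u_j\geq1.
\end{equation}

\begin{splitproof}\label{seq}
Let $a$ satisfy (\ref{major}), and suppose that $t\leq\sigma a(x)$ is stored for some rational $0<\sigma<1$. We call this cut the anchor.
\begin{enumerate}
\item \textbf{Inner steps}: For $j=1,\dots,N$, use the disjunction $(u_j\leq0)\vee(u_j\geq1)$ to derive the working cut $t\leq b_j^\sigma(x)$. Keep only this cut and the anchor.
\item \textbf{Update}: The last working cut is $t\leq\sigma'a(x)$, where $\sigma':=\sigma-(1-\sigma)\gamma$. If $\sigma'>0$, make it the anchor, set $\sigma\leftarrow\sigma'$ and return to the inner steps.
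\item \textbf{Termination}: If $\sigma'\leq0$, derive $t\leq0$ as a convex combination of the two stored cuts.
\end{enumerate}
\end{splitproof}

The inner steps are valid by (\ref{step}), since $b_0^\sigma=\sigma a$. As $1-\sigma'=(1+\gamma)(1-\sigma)$ and $\gamma$ does not depend on $\sigma$, the sequence terminates. Its memory is two.

\medskip
\begin{proof}[Proof of Proposition \ref{base}]
(i) The function $h-\tau$ is standard and $Z(h-\tau)=\emptyset$. Let $a$ be a positive rational constant with $a/2\geq h$. Then $a$ satisfies (\ref{major}) for $h-\tau$, and the anchor $t\leq a/2$ is valid for $Q(h-\tau)$. Disjunction Sequence \ref{seq} derives $t\leq0$ for $Q(h-\tau)$, which is $t\leq\tau$ for $Q(h)$.

(ii) Let $M$ be a positive integer such that $Ma$ is integral. Derive $t\leq1/(2M)$ by (i), and apply the disjunction $(Ma\leq0)\vee(Ma\geq1)$. On the first side, $t\leq a\leq a/2$. On the second side, $t\leq1/(2M)\leq a/2$. So $t\leq a/2$ is a split cut, and we use it as the anchor in Disjunction Sequence \ref{seq}.
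\end{proof}

\subsection{Geometric Convergence}\label{rate}
Proposition \ref{base}(i) does not control the length as $\tau\to0$. We now show that one fixed list of disjunctions halves $\tau$ at every scale. To save memory we aggregate cuts, a device familiar from bundle methods~\cite{kiwiel}.

\medskip
\begin{proof}[Proof of Theorem \ref{upper}(ii)]
By Section \ref{standard} we may work with a standard $h$, equal to $\min_{i\in I}a_i$ on $D$. After multiplying $t$ by a positive integer, we may assume that all $a_i$ are integral.

Apply Disjunction Sequence \ref{seq} to $h-\frac12$, with a large constant $a$ and $\sigma=1/(2a)$. After translating $t$, this is a finite sequence of steps that leads from the stored cut $t\leq1$ to $t\leq\frac12$. Each anchor has the form $t\leq\kappa$ with a constant $\kappa\leq1$. By (\ref{step}), each inner step replaces a working cut $t\leq b$ (initially the anchor itself) by a cut $t\leq b'$, where for some integral $u$,
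\begin{equation}\label{unit}
b'\geq\kappa\ \text{ where }u\leq0,\qquad b'\geq\min\{h,\kappa,b\}\ \text{ where }u\geq1.
\end{equation}

\noindent Claim: For every rational $0<\tau\leq1$, we can pass from the stored cuts $t\leq\tau\kappa$, $t\leq\tau b$ to the stored cuts $t\leq\tau\kappa$, $t\leq\tau b'$ with memory two, in at most $|I|+2$ steps whose disjunctions do not depend on $\tau$.

By (\ref{unit}) and linear programming duality, there is a rational convex combination
\[
\bar b:=\mu\kappa+\mu'b+\sum_{i\in I}\mu_ia_i
\]
such that $\bar b\leq b'$ on $\{x\in D\mid u(x)\geq1\}$. (If this set is empty, any convex combination will do.) In the presence of the anchor $t\leq\tau\kappa$, each inequality $t\leq\tau a_i$ is a split cut for the disjunction $(a_i\leq0)\vee(a_i\geq1)$. Indeed, on the first side $t\leq a_i\leq\tau a_i$, and on the second side $t\leq\tau\kappa\leq\tau\leq\tau a_i$. Any convex combination of $t\leq\tau a_i$ and the current working cut is therefore a split cut for the same disjunction.

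We can thus build $t\leq\tau\bar b$ as a running weighted average. If $\mu+\mu'>0$, first replace the working cut by the average of the two stored cuts with weights proportional to $\mu$ and $\mu'$. Then add the terms with $\mu_i>0$ one at a time, overwriting the working cut each time. Finally, $t\leq\tau b'$ follows from the anchor where $u\leq0$, and from $t\leq\tau\bar b$ where $u\geq1$. This proves the claim.

The update and termination steps use only the stored cuts, so they can be scaled by $\tau$ directly. We obtain a block of steps, whose length and disjunctions are independent of $\tau$, that leads from $t\leq\tau$ to $t\leq\tau/2$ with memory two. Derive $t\leq1$ by Proposition \ref{base}(i), and repeat the block $\lceil\log_2(1/\epsilon)\rceil$ times. One more step gives $t\leq\epsilon$.
\end{proof}

After an initial segment, the disjunctions in this derivation repeat periodically, as do the alternating sequences used for triangles in~\cite{dl}.

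\subsection{A Triangle Inequality That Needs Two Cuts}\label{t3}
Consider the two-row set
\begin{equation}\label{example}
\binom{x_1}{x_2}=\frac13\binom11+\frac13\binom{5}{-1}s_1+\frac13\binom{-4}{5}s_2+\frac13\binom{-1}{-4}s_3,\qquad x\in\Z^2,\ s\in\R^3_+.
\end{equation}
With $x_3:=1-x_1-x_2$ and indices modulo $3$, the equations take the cyclically symmetric form $3x_i=1+5s_i-4s_{i+1}-s_{i+2}$. We identify $P$ with $\R^3_+$ and write $e_1,e_2,e_3$ for the unit vectors in the $s$ space. The goal inequality is
\begin{equation}\label{goal}
s_1+s_2+s_3\geq\tfrac47.
\end{equation}
The image of $\{s\geq0\mid s_1+s_2+s_3\leq\frac47\}$ in the $x$ space is the triangle with vertices $\frac17(9,1,-3)$, $\frac17(-3,9,1)$ and $\frac17(1,-3,9)$. All coordinates in it lie strictly between $-1$ and $2$, so its only integer points are the three unit vectors. They are the images of the points $\frac37e_i+\frac17e_{i+2}$, and each side contains one of them in its relative interior. Hence (\ref{goal}) is valid, is facet-defining, and is a triangle inequality of type $T^3$. Its split rank is finite by~\cite{dl}.

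The set $X$ contains the points $e_i$ and $\frac37e_i+\frac17e_{i+2}$, and is closed under adding $3e_i$. So every valid inequality for $X$ is either valid for $P$, in which case we call it trivial, or can be written as $\alpha^Ts\geq1$ with $\alpha$ in
\[
\Delta:=\{\alpha\in\R^3\mid\alpha_i\geq1,\ 3\alpha_i+\alpha_{i+2}\geq7\ \ (i=1,2,3)\}.
\]
Inequality (\ref{goal}) corresponds to $\alpha^*:=\frac74(1,1,1)$. Let $\Pi(\alpha):=\alpha_1\alpha_2\alpha_3$. The volume cut off by $\alpha^Ts\geq1$ is $1/(6\Pi(\alpha))$.

\begin{lemma}[Largest volume]\label{volume}
For every neighborhood of $\alpha^*$ there is $\delta>0$ such that all $\alpha\in\Delta$ with $\Pi(\alpha)<\Pi(\alpha^*)+\delta$ lie in this neighborhood.
\end{lemma}
\begin{proof}
The sublevel sets of $\Pi$ in $\Delta$ are compact, so it suffices to show that $\alpha^*$ is the only minimizer. Since $\log\Pi$ is strictly concave, every minimizer is a vertex of $\Delta$. A vertex other than $\alpha^*$ has $\alpha_i=1$ for some $i$. Then $\alpha_{i+2}\geq4$ and $\alpha_{i+1}\geq2$, so $\Pi(\alpha)\geq8>\Pi(\alpha^*)$.
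\end{proof}

The triangle $\{s\geq0\mid\alpha^Ts=1\}$ has vertices $v^i:=e_i/\alpha_i$ and centroid $c:=\frac13(v^1+v^2+v^3)$. Let $w^i:=\frac12(3c-v^i)$ be the midpoint of the side opposite to $v^i$. We regard functions of $x$ as functions of $s$ through (\ref{example}).

\begin{lemma}[Medians]\label{median}
For all $\alpha$ in some neighborhood of $\alpha^*$, the following holds. If $\varphi$ is a nonconstant integral function with $0\leq\varphi(c)\leq1$, then for some $i$ neither $\varphi(v^i)$ nor $\varphi(w^i)$ lies in $[0,1]$.
\end{lemma}
\begin{proof}
First let $\alpha=\alpha^*$. Write $\varphi=k_1x_1+k_2x_2+k_3x_3$ with $k_i\in\Z$, and let $k:=k_1+k_2+k_3=3\varphi(c)$. Replacing $\varphi$ by $1-\varphi$ if necessary, assume $k\in\{0,1\}$. As $\varphi$ is nonconstant, some $k_i$ is at least $1$, and by symmetry we take $k_1\geq1$. We have $k_1=\frac34\varphi(v^1)+\frac14\varphi(v^3)$. If neither $\varphi(v^1)$ nor $\varphi(v^3)$ exceeds $1$, then $k_1=\varphi(v^1)=1$. This gives $9+k_2-3k_3=7$ and $k=4k_3-1$, which is impossible. So $\varphi(v^i)>1$ for some $i$, and then $\varphi(w^i)=\frac12(k-\varphi(v^i))<0$.

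Now suppose that there are counterexamples $(\alpha^j,\varphi^j)$ with $\alpha^j\to\alpha^*$. For each of them $|\varphi^j(v^i)-\varphi^j(c)|\leq2$ for all $i$, since otherwise both $\varphi^j(v^i)$ and $\varphi^j(w^i)$ would be at distance more than $1$ from $\varphi^j(c)$. The images of the triangles in the $x$ space converge to a nondegenerate triangle, so the coefficients of $\varphi^j$ are bounded. Along a subsequence, $\varphi^j$ is therefore a fixed function $\varphi$, and $0\leq\varphi(c)\leq1$ holds at $\alpha^*$. The strict inequalities found above persist near $\alpha^*$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(i)]
Choose $\delta$ by Lemma \ref{volume} for the neighborhood in Lemma \ref{median}. We show that every nontrivial cut $\alpha^Ts\geq1$ in a derivation of memory one has $\Pi(\alpha)\geq\Pi(\alpha^*)+\delta$. This excludes $s_1+s_2+s_3\geq\frac47-\epsilon$ for all small $\epsilon\geq0$.

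Let $\alpha^Ts\geq1$ be the first cut that violates this bound, and let $\varphi$ define its disjunction. If $\varphi$ is constant, we may take $\varphi=2$. The centroid $c$ is a convex combination of points $p\geq0$ with $\alpha^Tp=1$ and $\varphi(p)\notin[0,1]$: either $c$ itself is such a point, or Lemma \ref{median} gives two of them.

For each such $p$ and all small $\eta>0$, the point $(1-\eta)p$ lies in $P$, satisfies the disjunction and violates the new cut. It must therefore violate the stored cut. So there is a stored cut, it is nontrivial, say $\beta^Ts\geq1$, and $\beta^Tp\leq1$. It follows that $\beta^Tc\leq1$. By the inequality of arithmetic and geometric means,
\[
\Big(\frac{\Pi(\beta)}{\Pi(\alpha)}\Big)^{1/3}\leq\frac13\sum_{i=1}^3\frac{\beta_i}{\alpha_i}=\beta^Tc\leq1.
\]
Thus the earlier cut $\beta^Ts\geq1$ also violates the bound, a contradiction.
\end{proof}

This shows that the use of two inequalities for triangles of type $T^3$ in~\cite{dl} cannot be avoided by any choice of disjunctions.

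\section{Exact Derivations}\label{exact}
In this section we prove Theorem \ref{upper}(iii) and the last two parts of Theorem \ref{lower}.

\subsection{A Consequence of Finite Split Rank}
\begin{definition}[Partition property]
A height function $h$ has the partition property if, for every finite set $S\subseteq Z(h)$ such that $h$ is positive somewhere on $\conv(S)$, there is an integral function $\varphi$ with $\varphi(S)=\{0,1\}$.
\end{definition}

This is a form of the 2-hyperplane property of Basu et al.~\cite{bcm} and of the condition of Del Pia~\cite{delpia}, and its connection with finite split rank is due to them. The next lemma uses the argument of Cook et al.~\cite{cks}; see also~\cite{lr,bcm}. We include the proof because we need the rate.

\begin{lemma}\label{necessary}
Suppose that the height function $h$ of a valid inequality $t(x,y)\leq0$ does not have the partition property. Then there are $t_0>0$ and a positive integer $m$ such that each $P^k$ contains a point with $t=t_0(m+1)^{-k}$.
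\end{lemma}
\begin{proof}
Let $S$ violate the property, let $m:=|S|$, and let $\bar x$ be the barycenter of $S$. The concave function $h$ is nonnegative on $\conv(S)$ and positive somewhere on it, so $h(\bar x)>0$. Choose $q^0\in P$ above $\bar x$ with $t_0:=t(q^0)>0$. For $z\in S$, choose $p^z\in X$ above $z$ with $t(p^z)=0$. Define
\[
q^{k+1}:=\frac1{m+1}\Big(q^k+\sum_{z\in S}p^z\Big).
\]
All these points lie above $\bar x$, and $t(q^k)=t_0(m+1)^{-k}$.

Suppose that $q^k\in P^k$. Then $q^{k+1}\in P^k$ by convexity. Let $\varphi$ be integral. If $\varphi(\bar x)\notin(0,1)$, then $q^{k+1}$ satisfies the disjunction. Otherwise $\varphi$ is not constant on $S$. As $\varphi(S)\neq\{0,1\}$, some $z\in S$ has $\varphi(z)\leq-1$ or $\varphi(z)\geq2$. Then $\frac12(q^k+p^z)$ satisfies the disjunction, and $q^{k+1}$ is a convex combination of this point and the points $p^{z'}$ with $z'\neq z$. In both cases $q^{k+1}$ satisfies all split cuts for $P^k$ obtained from $\varphi$. Hence $q^{k+1}\in P^{k+1}$.
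\end{proof}

\subsection{General Integer Variables}
\begin{proposition}\label{induction}
Let $h$ be a standard height function with the partition property. Let $k$ be the dimension of $\conv(Z(h))$, with $k:=0$ if $Z(h)=\emptyset$. Then $t\leq0$ has split memory at most $k+2$ for $Q(h)$.
\end{proposition}
\begin{proof}
Write $Z:=Z(h)$. We use induction on $k$. There are two cases, and for $k=0$ only the first occurs.
\begin{enumerate}
\item $h\leq0$ on $\conv(Z)$: If $Z=\emptyset$, then every $a_i$ satisfies (\ref{major}). Otherwise $h=0$ on $\conv(Z)$ by concavity, so some $a_i$ vanishes at the barycenter of $Z$. Since $a_i\geq h=0$ on $Z$, this $a_i$ vanishes on $Z$ and satisfies (\ref{major}). By Proposition \ref{base}(ii), the split memory is at most two.

\item $h$ is positive somewhere on $\conv(Z)$: Let $\varphi$ be integral with $\varphi(Z)=\{0,1\}$. For a small rational $\lambda>0$, set
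\[
h_0:=h-\lambda\varphi,\qquad h_1:=h-\lambda(1-\varphi).
\]
Only finitely many integer points have $h\geq-1$, so the supremum of $h$ over $\Z^n\setminus Z$ is negative. By Observation \ref{slack}, $h(z)\leq-\eta(1+\|z\|)$ on $\Z^n\setminus Z$. Hence, for small $\lambda$, both $h_0$ and $h_1$ are standard and
\[
Z(h_i)=\{z\in Z\mid\varphi(z)=i\}\qquad(i=0,1).
\]
These sets are nonempty and have dimension at most $k-1$. As $h_i=h$ on $\conv(Z(h_i))$, each $h_i$ has the partition property.

Apply the induction hypothesis to $h_0$ and $h_1$. By Observation \ref{subst}, each of the inequalities
\[
t\leq\lambda\varphi(x),\qquad t\leq\lambda(1-\varphi(x))
\]
has a derivation for $Q(h)$ of memory at most $k+1$. Derive the first, and keep it while deriving the second. This takes memory at most $k+2$. The first inequality gives $t\leq0$ where $\varphi\leq0$, and the second gives $t\leq0$ where $\varphi\geq1$. So $t\leq0$ is now a split cut.
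\end{enumerate}
\end{proof}

\begin{proof}[Proof of the first part of Theorem \ref{upper}(iii) and of Theorem \ref{lower}(ii)]
Let $h$ be the height function of $t\leq0$, and let $h'$ and $r$ be as in Lemma \ref{proj}.

\smallskip\noindent Claim: If $h$ has the partition property, then so does $h'$. Let $S'\subseteq Z(h')$, and let $h'(\bar x')>0$ for some $\bar x'\in\conv(S')$. Put
\[
S:=\big(S'\times\{0,2\}^{n-n'}\big)+kr .
\]
By Lemma \ref{proj}(ii), for a large integer $k$ we have $S\subseteq Z(h)$, and $h$ is positive at $(\bar x',0)+kr\in\conv(S)$. So some integral $\varphi$ has $\varphi(S)=\{0,1\}$. A nonzero coefficient of an $x''$ variable would produce two values on $S$ that differ by at least $2$. Hence $\varphi$ depends only on $x'$, and $\varphi(S')=\{0,1\}$.

\smallskip
By Lemma \ref{necessary}, finite split rank implies the partition property. By the claim and Proposition \ref{induction}, the partition property implies split memory at most $n+2$. Finite split memory implies finite split rank. So the three conditions are equivalent.

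In particular, Lemma \ref{necessary} applies to every inequality of infinite split rank. A derivation of $t\leq\epsilon$ of length $N$ then requires $t_0(m+1)^{-N}\leq\epsilon$, which proves Theorem \ref{lower}(ii).
\end{proof}

\subsection{Binary Variables}
For a nonempty face $G$ of $[0,1]^n$, let
\[
\delta_G(x):=\sum_{i:\,x_i=0\text{ on }G}x_i\ +\sum_{i:\,x_i=1\text{ on }G}(1-x_i).
\]
This function is nonnegative on the cube and vanishes there exactly on $G$. The upper bound is a depth-first version of the sequential convexification of Balas~\cite{balas}.

\medskip
\begin{proof}[Proof of the second part of Theorem \ref{upper}(iii)]
Here $D\subseteq[0,1]^n$, and $Q(h)$ is the sum of the convex hull of its vertices and the downward ray. Let $z\in\{0,1\}^n$. A vertex $(x,t)$ of $Q(h)$ with $t>0$ has $x\neq z$, so $\delta_{\{z\}}(x)>0$. Hence for a large $\Lambda$, all inequalities $t\leq\Lambda\delta_{\{z\}}(x)$ are valid for $Q(h)$.

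Let $G$ be a face on which $x_i$ is not fixed, and let $G_0$ and $G_1$ be its facets with $x_i=0$ and $x_i=1$. The inequality $t\leq\Lambda\delta_G$ follows from $t\leq\Lambda\delta_{G_0}$ and $t\leq\Lambda\delta_{G_1}$ by the disjunction $(x_i\leq0)\vee(x_i\geq1)$. If $G$ is an edge, the two premises need not be stored, and the memory is one. Otherwise we keep the first premise while deriving the second. By induction, $t\leq\Lambda\delta_G$ has split memory at most $\dim G$. For $G=[0,1]^n$ this inequality is $t\leq0$.
\end{proof}

For the lower bound, let $\F$ be a family of nonempty faces of the cube that covers $\{0,1\}^n$, and let
\[
P_\F:=\{(x,y)\in[0,1]^n\times\R\mid0\leq y\leq\delta_F(x)\ \text{ for all }F\in\F\}.
\]
Then $X=\{0,1\}^n\times\{0\}$, so $y\leq0$ is valid. Every valid inequality $H$ has the form $\beta y\leq g(x)$ with $g\geq0$ on the cube. We associate with it the face
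\[
G(H):=\{x\in[0,1]^n\mid g(x)=0\}\ \text{ if }\beta>0,\qquad G(H):=\emptyset\ \text{ if }\beta\leq0.
\]
Given a finite set $\C$ of valid inequalities, call a face of the cube \emph{covered} if it is contained in a single member of $\F\cup\{G(H')\mid H'\in\C\}$.

\begin{lemma}[Resolution]\label{resolution}
Let $H$ be a split cut for $P_\F\cap\C$, and let $G:=G(H)$ be nonempty. Then $G$ is covered, or two opposite facets of $G$ are both covered.
\end{lemma}
\begin{proof}
Let $x$ lie in the relative interior of a face $G'$ of the cube. Then $P_\F\cap\C$ contains a point $(x,y)$ with $y>0$ if and only if $G'$ is not covered. If $x\in G$, such a point violates $H$, so $0<\varphi(x)<1$, where $\varphi$ defines the disjunction used for $H$.

Suppose that $G$ is not covered. Then $0<\varphi<1$ on the relative interior of $G$. So $\varphi$ takes exactly the values $0$ and $1$ on the vertices of $G$, and it coincides on $G$ with $x_i$ or $1-x_i$ for some $i$. The facets $G\cap\{x_i=0\}$ and $G\cap\{x_i=1\}$ contain no point with $0<\varphi<1$. By the first paragraph, both are covered.
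\end{proof}

The remaining argument is the one used for the clause space of resolution by Esteban and Tor\'an~\cite{et} and Alekhnovich et al.~\cite{abrw}.

\medskip
\begin{proof}[Proof of Theorem \ref{lower}(iii)]
Let $\F$ consist of the $2^n$ vertices of the cube. By Theorem \ref{upper}(iii), the split memory of $y\leq0$ for $P_\F$ is at most $n$. This settles $n=1$. Let $n\geq2$, and consider a derivation of memory at most $n-1$. We show by induction on $j$ that some vertex of the cube lies in none of the faces $G(H)$, $H\in\C_j$. Since the face associated with $y\leq0$ is the whole cube, this completes the proof.

The statement is clear for $j=0$. Let $z$ be such a vertex for $\C_{j-1}$, and let $G:=G(H_j)$. If $z\notin G$, we keep $z$. Otherwise, by Lemma \ref{resolution}, $z$ lies in a face covered with respect to $\C_{j-1}$ that is either $G$ or a facet of $G$. By the choice of $z$, this face is contained in a member of $\F$, so it equals $\{z\}$. Thus $G$ has at most two vertices.

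There are at most $n-2$ cuts in $\C_j\setminus\{H_j\}$. For each one whose face is nonempty, choose a coordinate that is fixed on this face to a value different from its value at $z$. At least four vertices of the cube agree with $z$ in all chosen coordinates, and they lie in none of these faces. One of them is also outside $G$.
\end{proof}

A linear lower bound does not require exponentially many constraints. Identify a face with the clause that is falsified exactly by its vertices, so that $\F$ is an unsatisfiable formula. By Lemma \ref{resolution}, a derivation of $y\leq0$ of memory $m$ gives a resolution refutation of $\F$, with weakening, that keeps at most $m+3$ clauses. There are unsatisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses for which every such refutation keeps $\Omega(n)$ clauses (Ben-Sasson and Galesi~\cite{bg}). For these formulas, $P_\F$ has $O(n)$ constraints with at most four variables each, and $y\leq0$ has split memory $\Omega(n)$. If $y$ is declared integer, the same inequality has split memory one by Theorem \ref{upper}(i).

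We leave open whether the largest finite split memory with $n\geq 2$ general integer variables is $n$, $n+1$ or $n+2$. We also do not know whether, for fixed $n$, the constant in Theorem \ref{upper}(ii) can be made polynomial in the input length.

\end{document}
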